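# How Many Names Does Lifted Sum-of-Squares Inference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted sum-of-squares (SOS) inference reasons about an infinite universe by grounding a knowledge base on finitely many names. Its published analysis asserts that the quantifier rank bounds the number of names needed. This is false, and we determine the correct order of growth. For fixed degree and rank, a knowledge base of size $B$ that has a refutation has one on $2^{2^{\mathrm{poly}(B)}}$ names. Doubly exponential growth is necessary already for degree 6 and Boolean 3-clauses of rank two, even if the grounded proof may use degree $B^{\Omega(1)}$.

We also limit what any number of names can achieve. Suppose that all predicates are Boolean of arity at most two, and that there are no expectation constraints. Then, for fixed degree and rank, a refutation implies that all finite models have size at most $2^{\mathrm{poly}(B)}$. Exponential growth is again necessary. Consequently, Ramsey's theorem for triangles with $2^n$ colors, written in binary, needs degree $\Omega(\sqrt{n/\log n})$. This remains true in every polynomial-size, bounded-rank extension of the same kind that keeps a model on $2^{2^n}$ names.

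## 1 Introduction

An agent that reasons about patients, molecules or social ties seldom knows how many individuals exist. Open-universe logics therefore quantify over infinitely many names. To compute with such a logic, one usually keeps the constants of the knowledge base, adds some generic names, and solves the resulting propositional problem. The cost depends on how many names must be added.

Ge, Juba and Nilsson (2025) apply this method to the SOS logic of expectation. Ge, Juba, Nilsson and Shao (2026) combine it with implicit learning from partial examples. Both rely on a transfer theorem (Theorem 4 of the former, Theorem 1 of the latter). It says that a degree-$d$ refutation over the infinite universe yields one on $k$ generic names, where $k$ is the quantifier rank.

The proof of that theorem checks each ground constraint separately, but the moment matrix couples arbitrarily many names. Example 1 below shows that the statement fails. We ask how much of it can be recovered.

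**Our Contribution** We distinguish the number of names at which a grounding becomes inconsistent from the number at which bounded-degree SOS detects this. Call a knowledge base *plain* if its predicates are Boolean of arity at most two and it has no expectation constraints. Fix $d\ge6$ and $k\ge3$. Among knowledge bases of size $B$ and rank at most $k$ that have a degree-$d$ refutation, the worst cases are as follows.

| Knowledge bases | Names for inconsistency | Names for a degree-$d$ refutation |
|---|---|---|
| All | $2^{2^{B^{\Theta(1)}}}$ | $2^{2^{B^{\Theta(1)}}}$ |
| Plain | $2^{B^{\Theta(1)}}$ | $2^{2^{B^{\Theta(1)}}}$ |

The first row follows from repeated squaring and quantifier elimination. The second row contains our two main results.

- **Large models force high degree (Theorem 2).** For plain knowledge bases, one large finite model gives a degree lower bound over the infinite universe. The bound uses only the size of the model, so auxiliary predicates cannot evade it as long as the knowledge base stays small, plain and of bounded rank, and the model survives.
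- **Clauses can need doubly exponentially many names (Theorem 3).** The example has rank two and contains no probabilities or numerical data. Raising the degree from 6 to a small power of its size does not help.

Fully masked examples supply no information, so these lower bounds also apply when inference is combined with implicit learning.

### 1.1 Related Work

**Lifted Inference** The grounding method follows Belle (2017). Jaeger (2015) and Beame et al. (2015) prove conditional time lower bounds for inference in explicitly specified models. Our bounds are unconditional and concern names and degree.

**Symmetric Proofs** The gap between finite and infinite exchangeability is classical (Diaconis and Freedman, 1980). Raymond et al. (2018) relate symmetric SOS proofs to the flag algebras of Razborov (2007), and Lemma 2 is a form of that relation. Ghosh, Hofman and Lasota (2023) treat the number of names as a polynomial parameter in linear programs, as Theorem 1 does for SOS. Lidický and Pfender (2021) bound particular Ramsey numbers with flag algebras. We know of no earlier general limit like Theorem 2.

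**Large Coefficients** O'Donnell (2017) used repeated squaring to force large SOS coefficients. Raghavendra and Weitz (2017) and Hakoniemi (2021) made the variables Boolean through Grigoriev's (2001) knapsack functional. These are the closest antecedents of Theorem 3, and we borrow both devices. Their systems are propositional and are not sets of clauses. Treating a set as if it had non-integer size also underlies the work of Potechin (2019) and Deligne (2007).

**Combinatorial Tools** Theorem 2 uses dependent random choice (see Fox and Sudakov, 2011), barycentric spanners (Awerbuch and Kleinberg, 2008), and a weak form of a lemma of Goemans (see Radzik, 1992). We prove the forms we need.

## 2 Preliminaries

**Language:** Names are constants or *generic names*. An atom is a predicate applied to names, and is treated as a real variable. A knowledge base $\Delta$ is a finite set of universally quantified constraints with rational coefficients, each guarded by a Boolean combination of equalities. A *logical constraint* is a polynomial inequality or equation that holds almost surely. An *expectation constraint* says that a polynomial has nonnegative expectation. The *rank* $k\ge1$ bounds the number of variables in a constraint, and $B$ is the bit-length of $\Delta$.

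**Clauses:** A predicate is Boolean if $\Delta$ imposes $X^2=X$ on all its atoms. A clause is the equation saying that the product of its negated literals is zero.

**Grounding:** $GND(\Delta,N)$ consists of the instances of $\Delta$ over its constants and $N$ generic names.

**Notation:** We write $(t)_i=t(t-1)\cdots(t-i+1)$. Logarithms are binary.

### 2.1 Refutations and Pseudomodels

A *degree-$d$ refutation* is an identity

$$\sum_g\sigma_g\,g+\sum_h q_h\,h+\sum_f c_f\,f=-1 \tag{1}$$

whose summands have degree at most $d$. Here $g$ ranges over $1$ and the ground logical inequalities, $h$ over the equations, and $f$ over the expectation constraints. Each $\sigma_g$ is a sum of squares, each $q_h$ is a polynomial, and each $c_f$ is a nonnegative constant. A refutation over the infinite universe is a finite identity, so it uses finitely many names.

The lifted system also equates moments that differ by a renaming of generic names. These equations cancel when a refutation is averaged over all renamings, so we may ignore them.

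A *degree-$d$ pseudomodel* is a linear functional $e$ on polynomials of degree at most $d$ that has $e(1)=1$ and is nonnegative on every possible left side of (1). It rules out a degree-$d$ refutation. By averaging, it may be assumed invariant under renaming. The converse is standard.

**Lemma 1.** *Let $d\ge2$ be even. Suppose that every atom $X$ of a finite ground system is Boolean or is constrained by $1-X^2\ge0$. If there is no degree-$d$ refutation, there is a degree-$d$ pseudomodel.*

*Proof.* The left sides of (1) form a convex cone. For Boolean $X$ we have $1-X^2=(1-X)^2-2(X^2-X)$. Telescoping thus puts $1-\mu^2$ in the cone for every monomial $\mu$ of degree at most $d/2$. The identity
$$2(1\pm\mu\mu')=(\mu\pm\mu')^2+(1-\mu^2)+(1-\mu'^2)$$
shows that $1$ is an interior point. Separate $-1$ from the cone and normalize. ∎

## 3 Formulation of the Grounding Problem

**Definition 1.** Let $\omega(\Delta)$ be the least $N$ for which $GND(\Delta,N)$ has no model. Let $\nu_d(\Delta)$ be the least $N$ for which it has a degree-$d$ refutation. Either number may be infinite.

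Soundness gives $\omega\le\nu_d$. The transfer theorem asserts that $\nu_d\le k$ whenever $\nu_d$ is finite. This holds for $k=1$, since all generic names in a refutation can then be identified.

**Example 1.** Let $P$ be Boolean and require $P(x)+P(y)=1$ for $x\ne y$. There is a model on two names. On three names, a linear combination of the constraints gives $P(x)=1/2$, which contradicts the Boolean axiom in degree 2.

**Example 2.** For Boolean $P_0,\dots,P_n$ and all $x\ne y$, require
$$e(P_0(x))\ge\tfrac12,\qquad e(P_{i+1}(x))\ge e(P_i(x)P_i(y))\quad(i<n),\qquad e(P_n(x)P_n(y))\le0.$$
There is a model on $2^{2^n}$ names. For $i<n$, draw the atoms $P_i(x)$ independently with probability $2^{-2^i}$, and make $P_n$ true at one uniformly random name.

In an invariant degree-2 pseudomodel on $N$ names, put $p_i=e(P_i(x))\in[0,1]$ and $p_{n+1}=0$. The average of $P_i$ over the names has nonnegative variance, so $p_i^2\le p_{i+1}+1/N$. For large $N$ this contradicts $p_0\ge1/2$. Hence $2^{2^n}<\omega\le\nu_2<\infty$.

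**Example 3.** For Boolean $Q_0,\dots,Q_n$ and distinct $x,y,z$, require $Q_0(x,y)=1$, $Q_n(x,y)=0$, and
$$Q_{i+1}(x,y)+Q_{i+1}(x,z)+Q_{i+1}(y,z)\ge Q_i(x,y)Q_i(x,z)\qquad(i<n).$$
This plain knowledge base has a model on $\{0,1\}^n$, with $Q_i$ meaning agreement on the first $i$ bits. With $p_i=e(Q_i(x,y))$, averaging over $y$ gives $p_i^2\le3p_{i+1}+1/(N-1)$. Hence $2^n<\omega\le\nu_2<\infty$.

Example 2 has the largest possible order of growth.

**Theorem 1 (Upper Bound on Names).** *If $\nu_d(\Delta)$ is finite, then $\nu_d(\Delta)\le2^{2^{(B+d)^{O(dk)}}}$.*

*Proof.* Write $N=k+s$ with $s\ge2dk$, and call the last $s$ generic names *free*. We only need atoms that occur in $GND(\Delta,N)$, and each has at most $k$ generic names.

For a renaming class $\kappa$ of monomials, let $[p]_\kappa$ be the sum of the coefficients of $p$ in that class. A refutation exists exactly when there are multipliers $p_g$ of the kinds allowed in (1), with $g$ now ranging over $1$ and all of $GND(\Delta,k)$, such that

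$$\sum_g[g\,p_g]_\kappa=\begin{cases}-1&\text{if }\kappa=\{1\},\\0&\text{otherwise.}\end{cases}\tag{2}$$

The multipliers may use all $N$ names. For one direction, rename each summand of a refutation. For the other, average over all renamings.

Averaging $p_g$ over permutations of the free names preserves (2), so assume that $p_g$ is invariant under them. Call a sequence of atoms a *word*. An invariant sum of squares equals $\|Z_g\mathbf v\|^2$, where $\mathbf v$ lists the words of admissible length and $Z_g$ is an invariant matrix: take the square root of an invariant Gram matrix. Then
$$[g\,p_g]_\kappa=\sum_{\alpha,\beta,\gamma}Z_g(\gamma,\alpha)\,Z_g(\gamma,\beta)\,[g\alpha\beta]_\kappa .$$
Group the triples of words into orbits. An orbit involving $i$ free names has $(s)_i$ members, and the list of orbits does not depend on $s$. The other multipliers are handled in the same way, with one unknown per orbit of words.

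So (2) is a single system of polynomial equations in $s$ and the orbit values. After clearing denominators, its degrees, coefficient lengths, and numbers of equations and unknowns are at most $W=(B+d)^{O(dk)}$.

Eliminate all unknowns except $s$. By effective quantifier elimination (Basu, Pollack and Roy, 2006, Theorem 14.16), solvability is determined by the signs of univariate integer polynomials with coefficients of $2^{W^{O(1)}}$ bits. The roots of the nonzero ones have magnitude at most $2^{2^{W^{O(1)}}}$, and solvability is constant beyond them. The system is solvable for all large integers $s$, hence for the first admissible integer beyond the roots. ∎

## 4 A Bound on Finite Models and its Analysis

**Theorem 2 (Refutable Plain Knowledge Bases Have Small Models).** *If $\Delta$ is plain and $\nu_d(\Delta)$ is finite, then $\omega(\Delta)\le2^{(B+d)^{O(d(d+k))}}$.*

We first convert a refutation into an inequality that holds on every sufficiently large subset of a finite model. We then show that a very large model has a subset that violates it. Since there are no expectation constraints, a model may be taken to be a single truth assignment. Put $r=k+2d$ and $L=k+3d$.

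**Lemma 2.** *Let $\Delta$ be as in Theorem 2, and fix a model on a finite set $V$ of generic names. There is a map $u$ from injective tuples $(w,y)\in V^{k+d}\times V^d$ to a Euclidean space such that:*

1. *$u$ is symmetric in $y$ and depends only on the atoms over the tuple and the constants;*
2. *$\|u\|^2$ is a polynomial of degree at most $d$ in those atoms;*
3. *for every $W\subseteq V$ with $|W|\ge L$, the sum of $\langle u(w,y),u(w,y')\rangle$ over injective tuples $(w,y,y')\in W^L$ is negative.*

*Proof.* Let $e_W(\mu)$ be the mean value of a monomial $\mu$ under a uniformly random injection of its generic names into $W$, and extend linearly. This functional is invariant under renaming. It vanishes on the equation terms of (1), since an equation times a monomial of its multiplier involves at most $L$ generic names.

Consider a term $gp^2$ of (1). Let $G$ be the set of at most $k$ generic names used to instantiate $g$. For a monomial $\mu$ of $p$, let $S_\mu$ be its set of generic names outside $G$. Since the arity is at most two, $|S_\mu|\le d$. For $J\subseteq S_\mu$, obtain $\mu^J(y)$ by replacing the names in $S_\mu\setminus J$ with distinct entries of a fresh tuple $y$. Writing $p=\sum c_\mu\mu$, define
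$$p_R(y)=\sum_{\mu:\,S_\mu\supseteq R}c_\mu\sum_{J\subseteq R}(-1)^{|R\setminus J|}\mu^J(y).$$
We claim the following Hoeffding-type decomposition, in which $y'$ is a second fresh tuple:
$$e_W(gp^2)=\sum_R e_W\bigl(g\,p_R(y)\,p_R(y')\bigr).\tag{3}$$

Fix monomials $\mu,\mu'$. For $J,J'\subseteq S_\mu\cap S_{\mu'}$, the value $e_W(g\,\mu^J(y)\,\mu'^{J'}(y'))$ depends only on $J\cap J'$. Call it $a(J\cap J')$. For $R\subseteq S_\mu\cap S_{\mu'}$,
$$\sum_{J,J'\subseteq R}(-1)^{|R\setminus J|+|R\setminus J'|}a(J\cap J')=\sum_{I\subseteq R}(-1)^{|R\setminus I|}a(I),$$
because each element of $R$ outside $I=J\cap J'$ contributes a factor $1-1-1$. Summing over $R$ gives $a(S_\mu\cap S_{\mu'})=e_W(g\mu\mu')$. This proves (3).

In each term of (3), rename $G\cup R$ into entries of $w$, and average $p_R$ over permutations of $y$. Neither step changes the term. Applying $e_W$ to the refutation now gives
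$$\sum_i e_W\bigl(g_i(w)\,p_i(w,y)\,p_i(w,y')\bigr)=-1,$$
where $g_i$ and $p_i$ do not depend on $W$. Each $g_i(w)$ is nonnegative in the model. Take $u=(\sqrt{g_i}\,p_i)_i$. ∎

The next lemma is the main step. The *color* of an ordered pair $(x,y)$ of distinct elements lists the values of all binary predicates at $(x,y)$ and at $(y,x)$.

**Lemma 3.** *There is an absolute constant $c$ with the following property. Let $V$ carry $M\ge1$ binary Boolean predicates. Let $q$ be a polynomial of degree at most $d$ in the atoms on distinct entries of an $r$-tuple, and put $m=(Mr^2+1)^d$. If $T$ is a positive integer and $\log|V|\ge(mT)^c$, there are disjoint sets $W_1,\dots,W_r\subseteq V$ of size $T$ such that:*

1. *for $i\ne j$, all pairs in $W_i\times W_j$ have the same color, so $|q|$ has a constant value $\lambda$ on $W_1\times\dots\times W_r$;*
2. *$|q|\le2m^{r-1}\lambda$ on every injective $r$-tuple from $\bigcup_iW_i$.*

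*Proof.* We build a binary tree that describes an idealized coloring of its leaves. This coloring need not occur in $V$. However, each of its small patterns will be a bounded linear combination of patterns that do occur. Put
$$N=|V|,\quad H=(m+1)m^2,\quad h=HT+r,\quad D=hr^2mT+1,\quad s=2hD,\quad \sigma=N^{-1/(2h)}.$$
For a suitable $c$, the hypothesis gives $2^{-(2M+1)s}\ge2\sigma$.

**Step 1: splitting a set.** Let $U\subseteq V$ satisfy $\sigma|U|\ge1$. We claim that there are a color $\chi$ and a set $A\subseteq U$ with $|A|\ge\sigma|U|$ such that any $D$ elements of $A$ have at least $\sigma|U|$ common $\chi$-neighbors in $U$. Here $y$ is a $\chi$-neighbor of $x$ if $(x,y)$ has color $\chi$.

Some color $\chi$ occurs on at least $2^{-(2M+1)}|U|^2$ pairs. Sample $s$ elements of $U$ independently, and let $A$ consist of the elements of $U$ that have all of them as $\chi$-neighbors. By convexity, $\mathbb E|A|\ge2\sigma|U|$. A $D$-tuple with too few common neighbors lies in $A$ with probability at most $\sigma^s=N^{-D}$. So the expected number of such tuples in $A$, allowing repeated entries, is at most one. Delete one element from each.

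**Step 2: the tree.** We construct a complete binary tree of height $h$, with leaves at height 0. Each leaf has a label in $V$, and each internal node $v$ has a color $\chi_v$. We use the following terms.

- The *virtual color* of two incomparable nodes, read from left to right, is the color of their lowest common ancestor.
- A *$j$-list* is a left-to-right list of at most $r$ distinct nodes of height $j$.
- The *feature vector* of a list records the values of all monomials of degree at most $d$ under its virtual colors. It is a 0/1 vector with at most $m$ entries.
- For $j\ge T$, a *realization* of a $j$-list chooses $T$ leaves below each of its nodes. The chosen leaves must have distinct labels and distinct ancestors at height $j-T$. The labels of any two must carry their virtual color in $V$.

Build the tree recursively, starting from $U=V$. At a leaf, choose any label in $U$. At an internal node $v$, take $\chi_v$ and $A$ from Step 1, and first build the whole left subtree inside $A$.

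Next, for each $j$ and each length, consider the realizable $j$-lists of that length in the left subtree. Select lists whose feature vectors form a basis of maximum volume for the span of these feature vectors. At most $m$ are selected. By Cramer's rule, every other such feature vector is a combination of the selected ones with coefficients in $[-1,1]$.

Let $X_v$ contain one realization of each selected list, together with one arbitrary leaf of the left subtree. Then $1\le|X_v|\le D$. Build the right subtree inside the common $\chi_v$-neighborhood in $U$ of the labels of $X_v$. Each level keeps at least a $\sigma$ fraction of the set, so all sets have size at least $\sigma^hN=\sqrt N$ and Step 1 always applies.

**Step 3: realizable lists span all lists.** Let $j\ge T$, and take a $j$-list of length $i$ inside some subtree. We claim that its feature vector is a linear combination of those of realizable $j$-lists of length $i$ in that subtree, with total absolute weight at most $m^{i-1}$.

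A single node $v_0$ is itself realizable. Follow right children to get $v_0,\dots,v_{T-1}$, and take one leaf from each of $X_{v_0},\dots,X_{v_{T-1}}$.

For $i>1$, let $v$ be the lowest common ancestor of the list. It splits the list into a left part of length $i_1$ and a right part of length $i_2$. All virtual colors across the split equal $\chi_v$, so the feature vector is a bilinear function of the feature vectors of the two parts.

By induction and Step 2, the left part is a combination of lists selected at $v$, with weight at most $m^{i_1}$. The right part is a combination of realizable lists in the right subtree, with weight at most $m^{i_2-1}$. A selected list followed by a realizable right list is realizable, by the choice of the right subtree. Bilinearity proves the claim.

**Step 4: a stable height.** For $0\le j\le HT$, let $\lambda_j$ be the maximum of $|q|$ over all orderings of all $j$-lists of length $r$, under the virtual colors. We claim that $\lambda_{j-T}\le2\lambda_j$ for some $j\in\{T,2T,\dots,HT\}$.

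Otherwise, viewing $q$ as a linear form, we get $z_0,\dots,z_H\in\{0,1\}^m$ with $|q(z_{i+1})|>2|q(z_i)|$. By Cramer's rule, a 0/1 vector in the span of other such vectors is a combination of them with total weight at most $m\cdot m!\le2^{m^2}$. So in the sequence $z_0,z_{m^2},\dots,z_{(m+1)m^2}$, every term after the first lies outside the span of its predecessors. This is impossible in dimension $m$.

Fix such a $j$. By Step 3, some realizable $j$-list has, in some order, $|q|=\lambda\ge\lambda_j/m^{r-1}$. Let $W_1,\dots,W_r$ be the label sets of a realization, in that order. Any $r$ of its leaves carry the colors of a $(j-T)$-list. Hence they have $|q|\le\lambda_{j-T}\le2m^{r-1}\lambda$. ∎

*Proof of Theorem 2.* Take a finite model. Each generic name occurs in at most $3B^2$ atoms that contain no other generic name. Keep a set $V$, comprising at least a $2^{-3B^2}$ fraction of the names, on which these atoms do not vary.

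Take $u$ from Lemma 2, and put $q=\|u\|^2$ and $T=2\cdot4^dm^{r-1}L^{L+1}$. Suppose that $\log|V|\ge(mT)^c$, and take $W_1,\dots,W_r$ from Lemma 3. On their product, $u$ equals a fixed vector $u_0$ with $\|u_0\|^2=\lambda$. Extend $u$ by zero to non-injective tuples.

For $J\subseteq\{1,\dots,d\}$, let $W^J$ be the union of $W_1,\dots,W_{k+d}$ and the sets $W_{k+d+i}$ with $i\in J$. For $w\in W_1\times\dots\times W_{k+d}$, inclusion–exclusion and the symmetry of $u$ give
$$\sum_J(-1)^{d-|J|}\sum_{y\in(W^J)^d}u(w,y)=d!\,T^du_0.$$
Sum over these $T^{k+d}$ tuples $w$. By the triangle inequality and Cauchy–Schwarz, some $W=W^J$ satisfies
$$\sum_{(w,y,y')\in W^L}\langle u(w,y),u(w,y')\rangle=\sum_{w\in W^{k+d}}\Bigl\|\sum_{y\in W^d}u(w,y)\Bigr\|^2\ge4^{-d}T^L\lambda.$$

At most $L^2(rT)^{L-1}\le L^{L+1}T^{L-1}$ of the tuples are non-injective. Each contributes at most $2m^{r-1}\lambda$, so together they contribute at most $4^{-d}T^L\lambda$. The sum over injective tuples is therefore nonnegative, contradicting Lemma 2.

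Hence $\log|V|<(mT)^c=(B+d)^{O(d(d+k))}$. ∎

We apply this to Ramsey's theorem. Let $\mathrm{Ram}_n$ say that the Boolean predicates $C_1,\dots,C_n$ are symmetric, and that for distinct $x,y,z$,
$$\sum_i\Bigl[(C_i(x,y)-C_i(x,z))^2+(C_i(x,y)-C_i(y,z))^2\Bigr]\ge1.$$
It describes a coloring of pairs with $2^n$ colors and no monochromatic triangle, so it has no infinite model. It has a model on $2^{2^n}$ names: color two binary strings of length $2^n$ by their first differing position.

**Corollary 1.** *Let $\Delta_n\supseteq\mathrm{Ram}_n$ be plain, of size $n^{O(1)}$ and bounded rank, and suppose that it has a model on $2^{2^n}$ names. Every refutation of $\Delta_n$, on any number of names, has degree $\Omega(\sqrt{n/\log n})$.*

*Proof.* For $d\le n$, Theorem 2 gives $2^n\le n^{O(d^2)}$. ∎

## 5 A Construction with Clauses and its Analysis

Theorem 2 might suggest that exponentially many names suffice to refute a plain knowledge base in bounded degree. They do not.

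**Theorem 3 (Lower Bound on Names).** *For all $n\ge1$ and $D\ge4$, there is a plain knowledge base $\Delta$ of rank two, consisting of $O(nD^8)$ Boolean axioms and clauses of width at most three, such that*
$$2^{2^n}<\nu_{2D-2}(\Delta)\le\nu_6(\Delta)=O\bigl(D^8\,2^{2^{n+1}}\bigr).$$

Taking $D=n$ gives the polynomial degree gap stated in the introduction.

**The real system.** We start with real-valued predicates and the equations
$$2E_0=1,\qquad E_{i+1}=E_i^2\quad(i<n),\qquad R_{xy}(P_x-P_y)=E_n\quad(x\ne y).\tag{4}$$
Put $\varepsilon_i=2^{-2^i}$ and $\varepsilon=\varepsilon_n$. On names $1,\dots,N$ with $N\le1/\varepsilon$, there is a solution $\xi$ with values in $[-1,1]$:
$$E_i=\varepsilon_i,\qquad P_x=\varepsilon x,\qquad R_{xy}=1/(x-y).$$

**The clauses.** Let $b=16D^2$. Replace each predicate $X$ by Boolean predicates $X_1,\dots,X_{2b}$. Write $|X|=\sum_iX_i$, and substitute $|X|-b$ for $X$ in (4).

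Rearrange each equation as $h^+=h^-$, where both sides are polynomials in the counts $|X|$ with nonnegative integer coefficients. Add $b$ to both sides, so that the constant terms are at least $b$. Expanding, with repetitions, gives
$$h^+=\sum_{u=1}^{U}\ell_u,\qquad h^-=\sum_{v=1}^{V}r_v,\qquad U,V=O(b^2),$$
where each $\ell_u$ and $r_v$ is a product of at most two Boolean atoms.

We demand a bijection between the true terms on the two sides. For each equation, introduce Boolean predicates $a_{uv},z_{uv},z'_{uv}$ with the equation's variables as arguments. Under the equation's guard, require

$$\begin{aligned}z_{u0}&=0,&z_{uv}&=z_{u,v-1}+a_{uv},&z_{uV}&=\ell_u,\\ z'_{0v}&=0,&z'_{uv}&=z'_{u-1,v}+a_{uv},&z'_{Uv}&=r_v.\end{aligned}\tag{5}$$

Each constraint in (5) involves at most three atoms. Replace it by one clause for each violating assignment. These clauses and the Boolean axioms form $\Delta$.

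*Proof of the upper bound.* Let $e$ be a degree-6 pseudomodel on $N\ge3$ names. We reuse $E_i,P_x,R_{xy}$ for the substituted linear forms. Each is a sum of $2b$ terms $X_i-1/2$, so its second moment is at most $b^2$.

Each substituted equation $h$ of (4) is a signed sum of the constraints (5). These are combinations of clauses and Boolean axioms in degree 3. Hence $e(hq)=0$ whenever $\deg q\le2$.

We show by induction that $e((E_i-\varepsilon_i)q)=0$ whenever $\deg q\le2$. The case $i=0$ is immediate. Put $F=E_{i+1}-\varepsilon_{i+1}$. Then
$$e(F^2)=e\bigl((E_{i+1}-E_i^2)F\bigr)+e\bigl((E_i-\varepsilon_i)(E_i+\varepsilon_i)F\bigr)=0,$$
and Cauchy–Schwarz gives $e(Fq)=0$. It follows that
$$e\bigl(R_{xy}(P_x-P_y)q\bigr)=\varepsilon\,e(q)\qquad(\deg q\le2).\tag{6}$$

Evaluating $e(R_{xy}R_{yx}(P_x-P_y)q)$ in two ways gives $e(R_{yx}q)=-e(R_{xy}q)$ for $\deg q\le1$. Next multiply $(P_x-P_y)+(P_y-P_z)+(P_z-P_x)=0$ by $R_{xy}R_{yz}R_{zx}$. Using (6) and this antisymmetry, we obtain
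$$e(R_{xy}R_{xz}+R_{yx}R_{yz}+R_{zx}R_{zy})=0.$$
This is the classical partial-fraction identity from Stieltjes's electrostatics. Similarly, $e(R_{xy}P_x+R_{yx}P_y)=\varepsilon$. For every real $\theta$, therefore,
$$0\le\sum_xe\Bigl(\bigl(\textstyle\sum_{y\ne x}R_{xy}-\theta P_x\bigr)^2\Bigr)\le N(N-1)(b^2-\theta\varepsilon)+N\theta^2b^2.$$
Taking $\theta=\varepsilon(N-1)/(2b^2)$ gives $N-1\le4b^4/\varepsilon^2$. Lemma 1 supplies a refutation for all larger $N$. ∎

The same argument refutes (4) itself in degree 4, once the bounds $1-X^2\ge0$ are added. So Theorem 2 needs its Boolean hypothesis.

*Proof of the lower bound.* Let $N=1/\varepsilon$. We construct a pseudomodel in which each count $|X|$ behaves as the real number $s_X=b+\xi_X$.

**Step 1: the counts.** On the block $X_1,\dots,X_{2b}$, reduce polynomials to multilinear form and set
$$K\Bigl(\prod_{i\in I}X_i\Bigr)=\frac{(s_X)_{|I|}}{(2b)_{|I|}}.$$
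Grigoriev (2001) proved that this functional is nonnegative on squares of polynomials of degree at most $j$ whenever $j\le s_X\le2b-j$. Extend $K$ multiplicatively across blocks. Tensor products preserve positive semidefiniteness, so $K(p^2)\ge0$ when $\deg p\le b-1$.

Write $p\equiv p'$ *in degree $j$* if $p-p'$ is a sum of multiples, each of degree at most $j$, of the polynomials $X_i^2-X_i$ and $|X|-s_X$. The defining formula shows that $K$ respects congruences in degree $2b$.

**Step 2: the bijections.** Fix a ground equation. At the counts $s_X$, its two sides have a common value $t\ge b$. Thus $\sum\ell_u\equiv t\equiv\sum r_v$ in degree 2.

For a partial matching $\alpha$ of indices $u$ to indices $v$, put $w_\alpha=\prod_{(u,v)\in\alpha}\ell_ur_v$. For a monomial $\mu$ in the $a_{uv}$ of degree at most $2D$, define
$$\Theta(\mu)=\frac{w_\alpha}{(t)_{|\alpha|}}$$
if its support is a matching $\alpha$, and $\Theta(\mu)=0$ otherwise. Extend $\Theta$ multiplicatively across ground equations, let it fix the atoms $X_i$, and put $e=K\circ\Theta$.

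Up to degree $2D$, the functional $e$ vanishes on multiples of the Boolean axioms, and of products of two distinct entries in one row or column. It also vanishes on multiples of $\sum_va_{uv}-\ell_u$. To check this, multiply by a monomial whose support is a matching $\alpha$. If $\alpha$ matches $u$, use $w_\alpha\ell_u\equiv w_\alpha$. If not, use
$$\sum_{v\text{ unmatched}}\frac{w_\alpha\ell_ur_v}{(t)_{|\alpha|+1}}\equiv\frac{w_\alpha\ell_u\,(t-|\alpha|)}{(t)_{|\alpha|+1}}=\frac{w_\alpha\ell_u}{(t)_{|\alpha|}}.$$
Including the factors from other atoms, these congruences have degree at most $8D\le2b$. Columns are symmetric.

Interpret $z_{uv}$ and $z'_{uv}$ as the corresponding prefix sums of the $a_{uv}$. Then $e$ vanishes, up to degree $2D$, on multiples of (5) and of all Boolean axioms. Modulo Boolean axioms, a clause polynomial is a constant times its own product with the constraint it came from. That constraint has degree at most 2, so $e$ vanishes on multiples of clauses up to degree $2D-2$. Atoms that occur in no clause are set to zero. It remains to prove positivity.

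**Step 3: a square root for non-integer $t$.** Let $\alpha,\beta,\gamma$ range over matchings of size at most $D$, written as ordered lists. The *pattern* of $(\alpha,\beta)$ records their lengths and the equalities between their indices. Regard real functions of patterns as matrices.

Suppose that the two sides have $t_1$ and $t_2$ indices. The number of lists $\gamma$ in a given relation to $(\alpha,\beta)$ is a product of two falling factorials. So $\sum_\gamma Y(\alpha,\gamma)Y'(\gamma,\beta)$ is a polynomial in $(t_1,t_2)$, of degree at most $D$ in each, determined by the pattern of $(\alpha,\beta)$.

Setting $t_1=t_2=t$ defines a product of pattern functions for every real $t$. It is associative and compatible with transposition, because these polynomial identities hold at all integers $t\ge2D$. Define the symmetric element
$$C_t(\alpha,\beta)=\frac{\mathbf 1[\alpha\cup\beta\text{ is a matching}]}{(t)_{|\alpha\cup\beta|}}-\frac1{(t)_{|\alpha|}(t)_{|\beta|}}.$$
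We claim that for real $t\ge2D$ there is a symmetric $Z$ with $Z^2=C_t$ and $Z(\emptyset,\cdot)=0$.

For an integer $t\ge2D$, the matrix $C_t$ is the covariance matrix of the events "$\pi$ extends $\alpha$" for a uniform $\pi\in S_t$. The number of lists extended by both $\pi$ and $\pi'$ is $\psi(\pi^{-1}\pi')$, where $\psi$ is the permutation character on injective tuples of length at most $D$. By Schur orthogonality, the nonzero eigenvalues of $C_t$ are the ratios of multiplicity to dimension for the nontrivial constituents of $\psi$.

By Young's rule, these constituents have shapes $(t-|\kappa|,\kappa)$ with $1\le|\kappa|\le D$, and their multiplicities $m_\kappa>0$ do not depend on $t$. The hook formula gives their dimensions as
$$d_\kappa(t)=\frac{f^\kappa}{|\kappa|!}\prod_{i=1}^{|\kappa|}(t-|\kappa|-\kappa_i+i),$$
where $f^\kappa$ counts the standard tableaux of shape $\kappa$. This expression is positive for every real $t\ge2D$. The polynomial
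$$x\prod_\kappa\bigl(x-m_\kappa/d_\kappa(t)\bigr)$$
annihilates $C_t$ at every integer $t\ge2D$. This is an identity of rational functions in $t$, so it holds for every real $t\ge2D$.

The root 0 is simple and the other roots are positive. By Hermite interpolation of $\sqrt x$, there is a real polynomial $p$ with $p(0)=0$ such that $p(x)^2-x$ is divisible by this polynomial. Take $Z=p(C_t)$. Its row at $\emptyset$ vanishes because that of $C_t$ does.

**Step 4: positivity.** For a monomial $\mu$ of degree at most $D$ in the $a_{uv}$ of one ground equation, list its support as $\alpha$ and define the vector
$$\varphi(\mu)=\Bigl(\frac{w_\alpha}{(t)_{|\alpha|}},\ \bigl(Z(\alpha,\gamma)\,w_\alpha w_\gamma\bigr)_\gamma\Bigr).$$
Put $\varphi(\mu)=0$ if the support is not a matching. The entries have degree at most $8D$, and $\varphi(1)=(1,0)$.

At a Boolean point, $w_\gamma=1$ exactly when $\gamma$ uses only true terms. Hence
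$$w_\alpha w_\beta\sum_\gamma Z(\alpha,\gamma)Z(\gamma,\beta)\,w_\gamma^2$$
agrees on the Boolean cube with $w_\alpha w_\beta$ times the polynomial of Step 3, evaluated at $(\sum\ell_u,\sum r_v)$. It is therefore congruent to $w_\alpha w_\beta C_t(\alpha,\beta)$. This gives
$$\langle\varphi(\mu),\varphi(\mu')\rangle\equiv\Theta(\mu\mu')\quad\text{in degree }16D.$$

For a general monomial $\mu$ of degree at most $D$, let $\Phi(\mu)$ be its factor in the atoms $X_i$ times the tensor product of the vectors $\varphi$ over all ground equations. Only the equations touched by $\mu$ contribute degree. Thus $\Phi(\mu)$ has degree at most $8D^2\le b-1$, and $\langle\Phi(\mu),\Phi(\mu')\rangle\equiv\Theta(\mu\mu')$ in degree $32D^2=2b$.

Extending $\Phi$ linearly, we get $e(p^2)=K(\|\Phi(p)\|^2)\ge0$ whenever $\deg p\le D$. So $e$ is a degree-$(2D-2)$ pseudomodel on $2^{2^n}$ names. ∎

## 6 Conclusion and Limitations

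A refutation found on a small grounding is sound for the infinite universe. Completeness at fixed degree, however, can require doubly exponentially many names, even for rank-two clauses. For plain knowledge bases of bounded rank, no number of names lets bounded-degree SOS refute a family with superexponentially large finite models.

Our upper and lower bounds agree in the number of exponentials, but not in how the innermost exponent depends on $d$ and $k$. The lower bounds on names concern explicit grounding and do not rule out algorithms that treat the number of names symbolically. The clauses of Theorem 3 are inconsistent even without generic names, although only proofs of high degree can detect this on small groundings.

Theorem 2 fails with expectation constraints or real-valued predicates, by Example 2 and system (4). We do not know whether its restriction to arity two is necessary. The bilinearity in Step 3 of Lemma 3 is the point that does not extend to ternary predicates.
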